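# LOCATING BOUNDARY AND DISCONTINUITY POINTS WHEN THE ERROR DENSITY IS KNOWN ONLY THROUGH A SAMPLE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine the minimax rate for locating the jump of a density from $n$ contaminated observations and $m$ observations of the error. The density has a single jump. On each side of it, it has Hölder smoothness $s\ge1$ and a square integrable derivative. The error is ordinary smooth of known order $\beta>1/2$, $\beta\ne3/2$, with no symmetry or moment assumption. For $\beta>3/2$ the rate is the sum of a term in $n$ and a term in $m$. For $1/2<\beta<3/2$ no such formula holds: there are four regimes, and in two of them the rate depends on both sample sizes. We deduce the order of $m$ that is necessary and sufficient for attaining the known-error rate. The main lower bound uses error densities whose characteristic functions have a fixed modulus and a random phase, together with an inequality for the Fisher information of mixtures.

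*Key words and phrases:* Boundary points, deconvolution, diagnostic function, discontinuity points, Fisher information, minimax lower bound, unknown error distribution.

## 1. Introduction

Delaigle and Gijbels (2006) estimate a boundary or discontinuity point $\tau$ of a density from contaminated data by maximizing a diagnostic function, the derivative of a deconvolution kernel estimator. For a known, ordinary smooth error of order $\beta>1/2$ they obtain the rate
$$n^{-(s+1)/(2s+2\beta+1)},\tag{1.1}$$
with $s=2$ if the one-sided slopes at $\tau$ agree and $s=1$ otherwise. They remark that an unknown error density can be accommodated when a sample of errors is available. We ask how accurately $\tau$ can then be estimated, and how large that sample must be for (1.1) to survive.

For a known error the rates are well understood. Neumann (1997b) proved that (1.1) is optimal when $s=1$. In white noise models, Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) treated higher smoothness. Deconvolution with a sample of $m$ errors was studied by Neumann (1997a) and Johannes (2009) for the density, and by Dattner, Reiß and Trabs (2016) for quantiles. Their rates have the order of a term in $n$ plus a term in $m$, and the latter is never smaller than $m^{-1/2}$. We know of no corresponding minimax result for a jump location.

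Both features fail for this problem when $1/2<\beta<3/2$. The point $\tau$ can be estimated faster than $m^{-1/2}$, by aligning the fine structure of the two samples. On the other hand, the error sample is most informative about a translation at high frequencies, and the contaminated sample at low frequencies. The alignment has to use the same frequencies in both. The resulting loss depends on $n$ and $m$ jointly, and our main result is that no estimator avoids it.

Section 2 describes the estimator, Section 3 states matching upper and lower bounds, and Section 4 works out two examples. Section 5 contains the proofs.

## 2. The estimation method

We observe $Y_i=X_i+Z_i$, $i=1,\dots,n$, and $Z'_1,\dots,Z'_m$. The $X_i$ have density $f_X$, the $Z_i$ and $Z'_j$ have density $f_Z$, and all these variables are independent. Both densities are unknown, and $f_X$ jumps at a point $\tau$ of a given interval $[A,B]$, $A<B$. We write $\varphi_g(t)=\int e^{itx}g(x)\,dx$, and use the same notation for characteristic functions. For known constants $0<d_0<1<d_1$, we assume
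$$d_0\,\omega(t)\le|\varphi_Z(t)|\le d_1\,\omega(t)\quad(t\in\mathbb R),\qquad \omega(t)=(1+|t|)^{-\beta}.\tag{2.1}$$

Let $\hat\varphi_Y$ be the empirical characteristic function of the $Y_i$, and let $\hat\varphi_1,\hat\varphi_2$ be those of the first $\lfloor m/2\rfloor$ and of the remaining $Z'_j$. Let $\hat a(t)$ be the point of $[d_0\omega(t),d_1\omega(t)]$ closest to $|\hat\varphi_2(t)|$. For a real kernel $K$, define the diagnostic function
$$\hat J_{K,h}(x)=\frac h{2\pi}\int e^{-itx}(-it)\,\varphi_K(ht)\,\frac{\hat\varphi_Y(t)\,\overline{\hat\varphi_1(t)}}{\hat a(t)^2}\,dt.\tag{2.2}$$
This is the diagnostic function of Delaigle and Gijbels (2006), with $1/\varphi_Z$ replaced by $\overline{\hat\varphi_1}/\hat a^2$. It is also a weighted cross-correlation of the two samples, as used in time delay estimation (Knapp and Carter (1976)). Frequencies at which $\hat\varphi_1$ is dominated by noise are not discarded.

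We use two kernels. The first, $K$, is even with $K(0)=1$, and $\varphi_K$ is nonnegative, smooth and supported in $[-2,2]$. The second is $L(u)=\int_0^2\psi(v)\sin(uv)\,dv$, with $\psi$ given by Lemma 5.1. Small constants $u_0,h_0,h_1$ are fixed in Section 5. Given a frequency $T\ge1/h_1$, put $h_j=2^{1-j}h_1$ for $j\ge1$, and let $j^*$ be the largest $j$ with $h_j\ge1/T$. Set
$$\hat\tau_0=\mathop{\rm argmax}_{x\in[A,B]}|\hat J_{K,h_0}(x)|,\qquad \hat\tau_j=\mathop{\rm argmin}_{|x-\hat\tau_{j-1}|\le u_0h_j}|\hat J_{L,h_j}(x)|,\qquad\hat\tau=\hat\tau_{j^*},\tag{2.3}$$
taking the smallest point in case of ties. Refinement by a zero crossing follows Goldenshluger, Tsybakov and Zeevi (2006). Repeating it over dyadic bandwidths avoids a logarithmic loss.

## 3. Minimax Rates of Convergence

Let $d=f_X(\tau^+)-f_X(\tau^-)$ and $r_X=f_X-d\,1_{[\tau,\infty)}$. Fix $s\ge1$ and $M\ge2$, and put $k_0=\lceil s\rceil-1$.

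**Condition A.**

- (A1) $\tau\in[A,B]$ and $|d|\ge1/M$.
- (A2) On each of $(-\infty,\tau)$ and $(\tau,\infty)$, we have $|f_X^{(j)}|\le M$ for $0\le j\le k_0$, and $|f_X^{(k_0)}(x)-f_X^{(k_0)}(y)|\le M|x-y|^{s-k_0}$. Moreover, $\int(r_X')^2\le M$.
- (A3) $f_Z$ satisfies (2.1).

Let $\mathcal P$ be the set of pairs $(f_X,f_Z)$ satisfying Condition A. It covers both boundary points and interior jumps, and the one-sided derivatives at $\tau$ need not agree. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $s,M,\beta,d_0,d_1,A,B$.

Put $\gamma=\max(\beta,2\beta-1)$. Let $\ell=\ln m$ if $\beta=1$, and $\ell=1$ otherwise. At bandwidth $1/T$, the variance of (2.2) is at most of order
$$V(T)=\frac{T^{2\beta+1}}n+\frac{\ell\,T^\gamma}m+\frac{T^{4\beta+1}}{nm}.\tag{3.1}$$
Define
$$T_0=n^{\frac1{2s+2\beta+1}},\quad T_1=\Big(\frac{n\ell}m\Big)^{\frac1{2\beta+1-\gamma}},\quad T_2=(n\ell)^{\frac1{4\beta+1-\gamma}},\quad T_3=\Big(\frac m\ell\Big)^{\frac1\gamma},$$
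and $T_*=\min(T_1,T_2,T_3)$. The middle term of (3.1) equals the first term at $T_1$, the last term at $T_2$, and one at $T_3$. Since $4\beta+1-\gamma\le2\beta+2$, we have $T_2\ge T_0$. The rate is
$$\rho_{n,m}=n^{-\frac{s+1}{2s+2\beta+1}}+\begin{cases}(\ell\,T_*^{\gamma-2}/m)^{1/2},&1/2<\beta<3/2,\\[2pt] m^{-\frac{s+1}{2s+2\beta-1}},&\beta>3/2.\end{cases}\tag{3.2}$$
If $\beta>3/2$, we use (2.3) with $T=\min(T_0,m^{1/(2s+\gamma)})$. If $\beta<3/2$, we take $T=T_0$ when $T_1<T_0$, and $T=T_*$ otherwise.

**Theorem 3.1.** *Let $s\ge1$, $\beta>1/2$ and $\beta\ne3/2$. There are constants $C,n_0$ such that, for all $n,m\ge n_0$ and $x\ge1$,*
$$\sup_{\mathcal P}P\big(|\hat\tau-\tau|>x\rho_{n,m}\big)\le Cx^{-1/2}.$$

**Theorem 3.2.** *Let $s\ge1$, $\beta>1/2$ and $\beta\ne3/2$. There are constants $c>0$ and $n_0$ such that, for all $n,m\ge n_0$ and every estimator $\tilde\tau$ based on the two samples,*
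$$\sup_{\mathcal P}P\big(|\tilde\tau-\tau|\ge c\rho_{n,m}\big)\ge1/4.$$
*If $\beta<3/2$ and $m/\ell\le n^{(2s+\gamma)/(2s+2\beta+1)}$, this remains true when $f_X$ is known to be a translate of the standard exponential density and $|\varphi_Z|$ is known to equal $\omega$.*

For $\beta<3/2$, the second term of (3.2) is the largest of the three entries in the relevant row below.

| | at $T_1$ | at $T_2$ | at $T_3$ |
|---|---|---|---|
| $1/2<\beta<1$ | $n^{-\frac{2-\beta}{2\beta+2}}m^{-\frac{2\beta-1}{2\beta+2}}$ | $n^{-\frac{2-\beta}{6\beta+2}}m^{-1/2}$ | $m^{-1/\beta}$ |
| $\beta=1$ | $\{(\ln m)/(nm)\}^{1/4}$ | $(\ln m)^{3/8}n^{-1/8}m^{-1/2}$ | $(\ln m)/m$ |
| $1<\beta<3/2$ | $n^{-\frac{3-2\beta}4}m^{-\frac{2\beta-1}4}$ | $n^{-\frac{3-2\beta}{4\beta+4}}m^{-1/2}$ | $m^{-\frac1{2\beta-1}}$ |

**Corollary 3.1.** *Under the conditions of the theorems, the rate (1.1) is attainable over $\mathcal P$ if and only if*
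$$m/\ell\gtrsim n^{(2s+\gamma)/(2s+2\beta+1)}.\tag{3.3}$$
*If $1/2<\beta<3/2$, there are no positive sequences $u_n,v_m$ with $\rho_{n,m}\asymp u_n+v_m$.*

**Remark 1.** The estimator uses the constants that define $\mathcal P$. We do not treat adaptation, nor the cases $\beta\le1/2$ and $\beta=3/2$.

**Remark 2.** The error densities in the lower bound have Cauchy-type tails and need not be symmetric. We make no optimality claim for subclasses defined by symmetry or moment conditions.

## 4. Examples

Take first $\beta=2$, the order of the Laplace density. The two rates of Delaigle and Gijbels (2006) are then $n^{-2/7}$ and $n^{-1/3}$, corresponding to $s=1$ and $s=2$. By Corollary 3.1, they are attainable over $\mathcal P$ exactly when $m\gtrsim n^{5/7}$ and $m\gtrsim n^{7/9}$, respectively.

Take next $\beta=1$, the order of the exponential density, with $s=1$ and $m=n^a$. Ignoring logarithms, the four regimes are as follows.

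| Size of the error sample | Frequency $T$ | Minimax rate |
|---|---|---|
| $a\ge3/5$ | $n^{1/5}$ | $n^{-2/5}$ |
| $1/2\le a\le3/5$ | $(n/m)^{1/2}$ | $(nm)^{-1/4}$ |
| $1/4\le a\le1/2$ | $n^{1/4}$ | $n^{-1/8}m^{-1/2}$ |
| $0<a\le1/4$ | $m$ | $m^{-1}$ |

When $a=2/5$, either sample would allow the rate $n^{-2/5}$ if the other were unlimited. Together they allow only $n^{-13/40}$. For $a<1/2$, the estimator works at frequencies where $|\varphi_Z|$ is of smaller order than the sampling error $m^{-1/2}$ of $\hat\varphi_1$.

## 5. Proofs of the Results

Throughout, $n$ and $m$ are large. Put $G(T)=\int_0^T\omega$. For $T\ge1$, $G(T)$ is of order $T^{1-\beta}$, $\ln(1+T)$ or $1$, according as $\beta<1$, $\beta=1$ or $\beta>1$.

### 5.1. Auxiliary results

Let $q_0=(d_0/d_1)^2$.

**Lemma 5.1.** *There are a real $\psi\in C_c^\infty(0,2)$ and constants $c_1>0$, $0<u_0\le1/2$ such that $\int_0^\infty u^jL(u)\,du=0$ for $0\le j<k_0$, and*
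$$\Big|\int\psi(v)q(v)\sin(uv)\,dv\Big|\ge c_1|u|\qquad(|u|\le2u_0)$$
*for every measurable $q$ with values in $[q_0,1/q_0]$.*

**Proof.** Inserting a factor $e^{-\epsilon u}$ and letting $\epsilon\downarrow0$ gives $\int_0^\infty u^jL(u)\,du=j!\int\psi(v)\,{\rm Im}(i/v)^{j+1}dv$. For the moment conditions it is therefore enough that $\int\psi(v)v^{-j-1}dv=0$ for $j<k_0$.

Take a nonzero $\psi_*\ge0$ in $C_c^\infty(1,2)$. Take also $\psi_j\in C_c^\infty(1,2)$ with $\int\psi_j(v)v^{-l-1}dv=1_{\{j=l\}}$ for $0\le j,l<k_0$. For $0<\lambda<1$, the function
$$\psi(v)=\psi_*(v)-\sum_{j<k_0}\lambda^j\psi_j(v/\lambda)\int\psi_*(y)y^{-j-1}dy$$
satisfies the moment conditions. Moreover, $\int v\psi q\ge q_0\int v\psi_*-C\lambda^2$. Fix $\lambda$ so that this is positive, and use $|\sin y-y|\le|y|^3$. ∎

Let $\hat q=|\varphi_Z|^2/\hat a^2$. This function is even and takes values in $[q_0,1/q_0]$. Since $|\hat a-|\varphi_Z||\le|\hat\varphi_2-\varphi_Z|$,
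$$E\{\hat q(t)-1\}^2\lesssim m^{-1}\omega(t)^{-2}.\tag{5.1}$$

**Lemma 5.2.** *Let $F$ be $K$ or $L$, and let $h\le1$, with $h\ge1/m$ if $\beta=1$. Under Condition A,*
$$\hat J_{F,h}(x)=d\,\tilde F\Big(\frac{x-\tau}h\Big)+B_F(x)+\xi(x),$$
*where*
$$\tilde F(u)=\frac1{2\pi}\int e^{-iuv}\varphi_F(v)\hat q(v/h)\,dv,\qquad B_F(x)=\int F\Big(\frac{x-y}h\Big)r_X'(y)\,dy,$$
*and $E\sup_I\xi^2\lesssim V(1/h)$ for every interval $I$ of length $2h$. Moreover, $|B_F|\lesssim h$ and $|B_L(x)|\lesssim h^s+|x-\tau|$.*

**Proof.** Put $S=1/h$ and condition on the second part of the error sample. As $-it\varphi_X(t)=de^{it\tau}+\varphi_{r_X'}(t)$, the conditional mean of $\hat J_{F,h}(x)$ equals the first two terms of the decomposition plus
$$\xi_1(x)=\frac h{2\pi}\int e^{-itx}\varphi_F(ht)\{\hat q(t)-1\}\varphi_{r_X'}(t)\,dt.$$
By the Cauchy–Schwarz inequality, (A2) and (5.1), $E\sup\xi_1^2\lesssim S^{2\beta-1}/m\le V(S)$.

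Let $\xi_2=\xi-\xi_1$. Conditionally, $\hat J_{F,h}(x)$ is the average over $i\le n$ and $j\le\lfloor m/2\rfloor$ of $Q(x-Y_i+Z'_j)$, where $\varphi_Q(t)=-iht\,\varphi_F(ht)/\hat a(t)^2$. Put $Q_1(y)=EQ(x-y+Z')$ and $Q_2(z)=EQ(x-Y+z)$. Hoeffding's decomposition bounds the conditional variance by a multiple of
$$\frac{EQ_1(Y)^2}n+\frac{EQ_2(Z')^2}m+\frac{EQ(x-Y+Z')^2}{nm}.$$
The Fourier transforms of $Q_1,Q_2,Q$ vanish outside $[-2S,2S]$. Their moduli are at most of order $S^\beta$, $S^{\beta-1}(1+|\varphi_{r_X'}|)$ and $S^{2\beta}$, respectively. The densities of $Y$ and $Y-Z'$ are bounded by $M$, so the first and third numerators are $O(S^{2\beta+1})$ and $O(S^{4\beta+1})$.

The transform of $Q_2^2$ vanishes outside $[-4S,4S]$ and is bounded by $\int Q_2^2\lesssim S^{2\beta-1}$. Hence
$$EQ_2(Z')^2\lesssim S^{2\beta-1}G(4S)\lesssim\ell S^\gamma.$$
Thus $E\xi_2(x)^2\lesssim V(S)$. The same argument with $F'$ in place of $F$ gives $h^2E\xi_2'(x)^2\lesssim V(S)$. Now use $\sup_I\xi_2^2\lesssim h^{-1}\int_I\xi_2^2+h\int_I(\xi_2')^2$.

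Finally, $|r_X'|\le M$ gives $|B_F|\lesssim h$ and $|B_F'|\lesssim1$. In $B_L(\tau)=h\int L(u)r_X'(\tau-hu)\,du$, expand $r_X'$ to degree $k_0-1$ on each side of $\tau$ (no expansion is needed if $s=1$). The polynomials contribute nothing, by Lemma 5.1 and the oddness of $L$. The remainders contribute $O(h^s)$. ∎

The remaining lemmas serve the lower bound. The Cauchy scale mixture
$$g_0(z)=\frac1{\pi\Gamma(\beta)}\int_0^\infty\frac{\lambda^\beta e^{-\lambda}}{\lambda^2+z^2}\,d\lambda\tag{5.2}$$
has characteristic function $\omega$, and $g_0(z)\gtrsim(1+z^2)^{-1}$.

**Lemma 5.3.** *If $1/2<\beta<3/2$ and $\delta>0$ is small, then $\int\{g_0^{1/2}(z+\delta)-g_0^{1/2}(z)\}^2dz\lesssim\delta^\gamma$. If $\beta=1$, the bound improves to $\delta/\ln(1/\delta)$.*

**Proof.** From (5.2), $|g_0'(z)|\lesssim\min(|z|^{\beta-2},|z|^{-3})$. For $0<|z|\le1$ we also have $g_0(z)\gtrsim\int_{|z|}^2\lambda^{\beta-2}d\lambda\asymp G(1/|z|)$. Hence $|(g_0^{1/2})'(z)|\lesssim|z|^{(\gamma-3)/2}$ for all $z\ne0$. As $g_0$ is even, the integral is at most of order
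$$\int\Big(\int_{|z|}^{|z+\delta|}u^{(\gamma-3)/2}du\Big)^2dz=C\delta^\gamma,$$
where $C<\infty$ because $0<\gamma<2$. If $\beta=1$, the derivative bound gains a factor $\{\ln(1/\delta)\}^{-1/2}$ on $|z|\le2\delta^{1/2}$, while the region $|z|>\delta^{1/2}$ contributes only $O(\delta^{3/2})$. ∎

Fix a smooth nondecreasing $H$ with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. Put
$$\zeta(t)=\tfrac12\{e^{i\pi H(t)}-e^{i\pi H(t+1)}\},$$
a smooth function supported in $[-1,1]$. For any signs $\varepsilon_k=\pm1$,
$$\Big|\sum_{k\ge0}\varepsilon_k\zeta(t-k)\Big|=1\qquad(t\ge0).\tag{5.3}$$
Indeed, on $[k,k+1]$ the sum equals $\varepsilon_k$ if $\varepsilon_{k+1}=\varepsilon_k$, and $\varepsilon_ke^{i\pi H(t-k)}$ otherwise. This is the constant-envelope device of minimum shift keying (Pasupathy (1979)).

For an integer $T\ge1$, let $g_T$ be the real function with
$$\varphi_{g_T}(t)=\omega(t)\sum_{k=0}^T\zeta(t-k)\qquad(t\ge0).$$
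This transform equals $\omega$ on $[0,T]$ and vanishes beyond $T+1$.

**Lemma 5.4.** *If $1/2<\beta<3/2$ and $T$ is large, then $g_T(z)\gtrsim(1+z^2)^{-1}$ and $\int(g_T')^2/g_T\lesssim T^{3-2\beta}/G(T)$.*

**Proof.** We first show that, for some $z_0\in(0,1)$,
$$\int_0^{3\pi/2}(z+u)^{-\beta}\cos u\,du\gtrsim\int_0^1(z+u)^{-\beta}du\qquad(0<z\le z_0).\tag{5.4}$$
For $\beta\ge1$, the right side diverges as $z\to0$, while the negative part of the left side stays bounded. For $\beta<1$, both sides converge, and it suffices to show that the left limit is positive. On $(0,3\pi/2)$ we have $(2u/\pi)^{-\beta}\cos u\ge(2u/\pi)^{-1/2}\cos u$. Using $\cos u\ge1-2u/\pi$ on $(0,\pi/2)$, the last function has integral at least $2\pi/3-2>0$. This proves (5.4).

For $z\ge0$,
$$\pi g_T(\pm z)=\int_0^T\omega(t)\cos(tz)\,dt+O(T^{-\beta}).$$
If $Tz\le\pi/2$, the integral is at least $\cos(1)\,G(\min(T,1/z))$. If $Tz>\pi/2$, it is at least the integral over $[0,3\pi/(2z)]$, because $\omega$ decreases. By (5.4), it is then $\gtrsim G(1/z)$ when $z\le z_0$.

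For $|z|\ge z_0$ we use $z^2|g_T(z)-g_0(z)|\lesssim\int|(\varphi_{g_T}-\omega)''|\lesssim T^{-\beta}$. The first assertion follows. Since $G(T)\lesssim(T/S)^{1/2}G(S)$ for $1\le S\le T$, we also obtain
$$g_T(z)\gtrsim G(T)(1+T|z|)^{-1/2}\qquad(|z|\le1).\tag{5.5}$$

Parseval's identity gives $\int(g_T')^2\lesssim T^{3-2\beta}$ and
$$\int z^2(g_T')^2\lesssim1+T^{2-2\beta}\lesssim T^{3-2\beta}/G(T).$$
This settles the case $\beta>1$, and the region $|z|>1$ in all cases. If $\beta\le1$, then $t\varphi_{g_T}(t)$ has $L^1$ norm $O(T^{2-\beta})$. Its total variation is $O(T^{1-\beta})$, since $t\omega(t)$ is increasing. Thus $|g_T'(z)|\lesssim T^{2-\beta}/(1+T|z|)$, and (5.5) completes the proof. ∎

The next lemma bounds the Fisher information of a mixture of product laws in terms of a single observation. Its last step, choosing a sample size at which one more observation adds little, is borrowed from correlation rounding (Raghavendra and Tan (2012)).

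**Lemma 5.5.** *Suppose that, given $U$, the variables $W_0,W_1,W_2,\dots$ are independent and $W_1,W_2,\dots$ are identically distributed. Let $e_j=e(U,W_j)$, $j\ge1$, be square integrable with $E(e_j\mid U)=0$. Put $\mathcal F_N=\sigma(W_0,\dots,W_N)$. Then*
$$E\Big\{E\Big(\sum_{j=1}^Ne_j\,\Big|\,\mathcal F_N\Big)\Big\}^2\le6N\,E\{E(e_1\mid\mathcal F_{2N})\}^2.$$

**Proof.** Call the left side $I_N$, and put $\alpha_N=E\{E(e_1\mid\mathcal F_N)\}^2$. Both sequences are second moments of martingales, so both are nondecreasing.

Fix $p\ge2$, and let $\mathcal F^{-j}$ be generated by $W_0,\dots,W_p$ with $W_j$ omitted. Put
$$x_j=E(e_j\mid\mathcal F_p),\qquad x_1'=E(e_1\mid\mathcal F^{-2}),\qquad x_2'=E(e_2\mid\mathcal F^{-1}).$$
Since $E(x_j\mid\mathcal F^{-j})=0$, we have $Ex_1x_2'=Ex_1'x_2=0$. Given $(U,W_0,W_3,\dots,W_p)$, the variables $x_1'$ and $x_2'$ are independent and identically distributed, so $Ex_1'x_2'\ge0$. Therefore
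$$Ex_1x_2=E(x_1-x_1')(x_2-x_2')-Ex_1'x_2'\le E(x_1-x_1')^2=\alpha_p-\alpha_{p-1}.$$
By exchangeability, $I_p\le p\alpha_p+p^2(\alpha_p-\alpha_{p-1})$. Some $p\in\{N+1,\dots,2N\}$ has $\alpha_p-\alpha_{p-1}\le\alpha_{2N}/N$. For this $p$, $I_N\le I_p\le6N\alpha_{2N}$. ∎

### 5.2. Proof of Theorem 3.1

Put $\Delta=T^{-s-1}+V(T)^{1/2}/T$. We first check that
$$V(T)\le3\qquad\text{and}\qquad\Delta\lesssim\rho_{n,m}.\tag{5.6}$$

- If $\beta>3/2$, the first two terms of (3.1) are at most $T^{-2s}$. The third is $T$ times their product, so $V(T)\le3T^{-2s}$.
- If $\beta<3/2$ and $T_1<T_0$, then $T_1<T\le T_2$. The first term of (3.1) is then the largest, and $V(T)\le3T_0^{-2s}$. In particular $T\le T_3$.
- Otherwise $T=T_*\ge\min(T_0,T_3)$. Then $V(T)\le3\ell T^\gamma/m\le3$, and $T^{-s-1}\le T_0^{-s-1}+T_3^{-1}\le\rho_{n,m}$.

In every case $T\to\infty$ as $\min(n,m)\to\infty$, and $T\le m$ if $\beta=1$.

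Let $N_j=\sup_{|x-\tau|\le h_j}|\xi(x)|$, with $\xi$ from Lemma 5.2 for $(L,h_j)$. Suppose that $|\hat\tau_{j-1}-\tau|\le u_0h_j$. Then $|\hat\tau_j-\tau|\le2u_0h_j$ and $|\hat J_{L,h_j}(\hat\tau_j)|\le|\hat J_{L,h_j}(\tau)|$. As $\hat q$ is even, $\tilde L(u)=\int\psi(v)\hat q(v/h_j)\sin(uv)\,dv$. Lemmas 5.1 and 5.2 therefore give
$$\frac{c_1|\hat\tau_j-\tau|}{Mh_j}\le2N_j+Ch_j^s+C|\hat\tau_j-\tau|.$$
For $h_1$ small enough, it follows that
$$|\hat\tau_j-\tau|\le Ch_j(h_j^s+N_j).\tag{5.7}$$
Fix $h_1$ and $c_2>0$ so small that the right side is at most $u_0h_{j+1}$ whenever $N_j\le c_2$. Say that step $j\ge1$ fails if $N_j>c_2$. This has probability $O(V(1/h_j))$.

Say that step 0 fails if $|\hat\tau_0-\tau|>u_0h_1$. Choose $u_1$ with $|K(u)|\le1/2$ for $|u|\ge u_1$. Fix $h_0$ so that $u_1h_0\le u_0h_1$ and $|B_K|\le1/(8M)$. Step 0 cannot fail if
$$\sup_{x\in[A,B]}\big|\hat J_{K,h_0}(x)-dK((x-\tau)/h_0)\big|<|d|/4.$$
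By Lemma 5.2 and (5.1), it fails with probability $O(1/n+1/m)=O(V(1/h_1))$.

If no step fails, (5.7) holds for $j=j^*$, and $1/T\le h_{j^*}<2/T$. If the first failure occurs at step $j$, then $|\hat\tau-\tau|\lesssim h_{\max(j,1)}$, because the search windows shrink geometrically. All exponents in (3.1) exceed $1/2$, so $V(S)\le V(T)(S/T)^{1/2}$ for $S\le T$. Hence
$$P(|\hat\tau-\tau|>x\Delta)\lesssim x^{-2}+\sum_{1\le j\le j^*:\ Ch_j>x\Delta}V(1/h_j)\lesssim x^{-2}+\frac{V(T)}{(xT\Delta)^{1/2}}.$$
Since $T\Delta\ge V(T)^{1/2}$, the theorem follows from (5.6). ∎

### 5.3. Proof of Theorem 3.2

By translation we may take $A=0$. Let $f_0(x)=e^{-x}1_{\{x\ge0\}}$, so that $\varphi_{f_0}(t)=1/(1-it)$.

We use Le Cam's method (Tsybakov (2009), Chapter 2). Consider two priors on $\mathcal P$, one with $\tau=0$ and the other with $\tau=\delta$. Suppose that the resulting densities of the data satisfy $\|P_\delta^{1/2}-P_0^{1/2}\|_2\le1/2$. Then every estimator errs by at least $\delta/2$ with probability at least $1/4$, at some point of $\mathcal P$. In this case we call $\delta$ *unresolvable*.

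The squared Hellinger distance and the Kullback–Leibler divergence are subadditive over products, and both are bounded by $\chi^2$. As in Fan (1991), if $p(y)\gtrsim(1+y^2)^{-1}$, Parseval's identity gives
$$\int v^2/p\lesssim\int\big(|\varphi_v|^2+|\varphi_v'|^2\big).\tag{5.8}$$
Below, $\kappa\le1/2$ is a sufficiently small positive constant, and implicit constants do not depend on it.

The first proposition gives the terms that involve one sample size only. Part (i) is a known-error bound of the type proved by Neumann (1997b) and Goldenshluger, Tsybakov and Zeevi (2006), and is included for completeness.

**Proposition 5.1.** *The following values of $\delta$ are unresolvable:*

1. *$\kappa T_0^{-s-1}$, if $\beta>1/2$;*
2. *$\kappa m^{-(s+1)/(2s+2\beta-1)}$, if $\beta>3/2$;*
3. *$\kappa/T_3$, if $1/2<\beta<3/2$.*

**Proof.** Take $\Psi\in C_c^\infty(1,2)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil+1$. For small $h$, put $\delta=\kappa h^{s+1}$, $\nu=f_01_{[0,\delta)}$, $\Psi_h=h^{-1}\Psi(\cdot/h)$, and
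$$f_1=f_0-\nu+\nu*\Psi_h.$$
The last term is supported in $[h,3h]$, and its $j$th derivative is $O(\kappa h^{s-j})$. So $f_1$ is a density satisfying (A1) and (A2), with boundary point $\delta$. Define
$$D(t)=\frac{\varphi_{f_1}(t)}{\varphi_{f_0}(t)}-1=\{1-e^{-\delta(1-it)}\}\{\varphi_\Psi(ht)-1\}.$$
For $j=0,1,2$,
$$|D^{(j)}(t)|\lesssim\min\{1,\delta(1+|t|)\}\,\min\{1,|ht|^\beta\}.\tag{5.9}$$

(i) Compare $(f_0,g_0)$ with $(f_1,g_0)$. The difference of the densities of $Y$ has transform $\omega D/(1-it)$. By (5.8) and (5.9), their $\chi^2$ divergence is $O(\delta^2h^{2\beta-1})$. For $h=1/T_0$ this is $O(\kappa^2/n)$.

(ii) Define $g$ by $\varphi_g=\omega(1+D)$. Since $D(0)=0$, the function $\omega D$ is continuously differentiable, and (5.9) gives
$$\sup_z(1+z^2)|g(z)-g_0(z)|\lesssim\int\omega(t)\min\{1,\delta(1+|t|)\}\,dt\to0.$$
Thus $g$ is a density. It satisfies (A3), because
$$1+D(t)=e^{-\delta(1-it)}+\{1-e^{-\delta(1-it)}\}\varphi_\Psi(ht)$$
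has modulus $1+O(\delta/h)$. The pairs $(f_0,g)$ and $(f_1,g_0)$ give the same law of $Y$. By (5.8) and (5.9), $\chi^2(g,g_0)\lesssim\delta^2h^{2\beta-3}$. For $h=m^{-1/(2s+2\beta-1)}$ this is $O(\kappa^2/m)$.

(iii) The pairs $(f_0,g_0)$ and $(f_0(\cdot-\delta),g_0(\cdot+\delta))$ give the same law of $Y$. By Lemma 5.3, for $\delta=\kappa/T_3$ the squared Hellinger distance between the error densities is $O(\kappa^\gamma/m)$. ∎

The second proposition gives the two mixed terms.

**Proposition 5.2.** *Let $1/2<\beta<3/2$ and $T_0\le\min(T_1,T_2)\le T_3$, and put $T=\lfloor T_*\rfloor$. Then $\delta=\kappa(\ell T^{\gamma-2}/m)^{1/2}$ is unresolvable, using only translates of $f_0$ and errors with $|\varphi_Z|=\omega$.*

**Proof.** We translate $f_0$ by $\theta\in[0,\delta]$, and translate the error by $-\theta$ at frequencies below a cutoff $T_c$. The change then reaches the error sample only at low frequencies, and the contaminated sample only at high ones. Above $T$, it is further hidden by random signs. Note that $m\ge\ell T^\gamma$, so $\delta\le\kappa/T$.

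*Step 1: the error densities.* Put $T_c=\max\{T+1,(n/m)^{1/2}\}$, $w=\max(1,\delta T_c)$, and
$$\sigma(t)=t\{1-H((t-T_c)/w)\}\qquad(t\ge0).$$
For $t\ge1$ and $j=1,2,3$, we have $|\sigma^{(j)}(t)|\lesssim\min(t,1/\delta)$. For $k>T$, define
$$v_{k,\theta}(z)=\frac1\pi\,{\rm Re}\int\omega(t)\zeta(t-k)e^{-i\theta\sigma(t)-itz}dt.$$
Three integrations by parts give, uniformly in $\theta\in[0,\delta]$,
$$|v_{k,\theta}(z)|\lesssim\frac{k^{-\beta}}{(1+|z|)^3},\qquad|\partial_zv_{k,\theta}(z)|+|\partial_\theta v_{k,\theta}(z)|\lesssim\frac{k^{1-\beta}}{(1+|z|)^3}.\tag{5.10}$$

Let $\varepsilon=(\varepsilon_k)_{k>T}$ be independent uniform signs. For $S\in\mathcal S=\{T,2T,4T,\dots\}$, put
$$M_S=\sup_{z,\theta}\,(1+z^2)\Big|\sum_{S<k\le2S}\varepsilon_kv_{k,\theta}(z)\Big|.$$
By (5.10), the region $|z|>S$ contributes $O(S^{-\beta})$. Replacing the remaining $(z,\theta)$ by a grid of mesh $S^{-2}$, which has $O(S^5)$ points, also costs $O(S^{-\beta})$. Hoeffding's inequality on this grid gives $EM_S\lesssim S^{1/2-\beta}(\ln S)^{1/2}$. As $\beta>1/2$, the event
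$$\mathcal E=\Big\{\sum_{S\in\mathcal S}M_S\le CT^{1/2-\beta}(\ln T)^{1/2}\Big\}$$
has probability at least $1/2$ for a suitable $C$, and the bound that defines it tends to zero.

For $\varepsilon\in\mathcal E$, set
$$g_{\theta,\varepsilon}(z)=g_T(z+\theta)+\sum_{k>T}\varepsilon_kv_{k,\theta}(z),\qquad p_{\theta,\varepsilon}=f_0(\cdot-\theta)*g_{\theta,\varepsilon},$$
the series being summed in dyadic blocks. By Lemma 5.4,
$$g_{\theta,\varepsilon}(z)\ge\tfrac12g_T(z+\theta)\gtrsim(1+z^2)^{-1},\qquad p_{\theta,\varepsilon}(y)\gtrsim(1+y^2)^{-1}.\tag{5.11}$$
With $\varepsilon_k=1$ for $k\le T$, we have for $t\ge0$
$$\varphi_{g_{\theta,\varepsilon}}(t)=\omega(t)e^{-i\theta\sigma(t)}\sum_{k\ge0}\varepsilon_k\zeta(t-k),\qquad\varphi_{p_{\theta,\varepsilon}}(t)=\frac{e^{i\theta t}\varphi_{g_{\theta,\varepsilon}}(t)}{1-it}.\tag{5.12}$$
So $g_{\theta,\varepsilon}$ is a density, and by (5.3) its characteristic function has modulus $\omega$.

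From now on, $\varepsilon$ has its conditional law given $\mathcal E$. Let $P_\theta$ be the corresponding mixture of the densities $p_{\theta,\varepsilon}^{\otimes n}\otimes g_{\theta,\varepsilon}^{\otimes m}$, and let $I(\theta)$ be its Fisher information.

*Step 2: reduction to posterior means.* Dots denote derivatives in $\theta$. Only finitely many $v_{k,\theta}$ depend on $\theta$, the function $g_{\theta,\varepsilon}(z)$ is jointly continuous in $(\theta,z)$, and $p_{\theta,\varepsilon}(y)=\int_\theta^\infty e^{\theta-x}g_{\theta,\varepsilon}(y-x)\,dx$. Hence both densities are continuously differentiable in $\theta$. For fixed $n,m$, they and their derivatives are $O((1+z^2)^{-1})$, uniformly in $(\theta,\varepsilon)$. The scores are therefore bounded and centred, and we may differentiate under the mixture. The score of $P_\theta$ is
$$E\Big(\sum_{i\le n}\frac{\dot p}p(Y_i)+\sum_{j\le m}\frac{\dot g}g(Z'_j)\,\Big|\,\text{data}\Big).$$

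Apply Lemma 5.5 to each sum, with $U=\varepsilon$ and with the other sample as $W_0$. By Bayes' formula, the conditional mean of $(\dot g/g)(Z'_1)$ is $\bar{\dot g}(Z'_1)/\bar g(Z'_1)$, where bars denote posterior means given the other observations. Its second moment is $E\int\bar{\dot g}^{\,2}/\bar g$. The same holds for $p$.

Let $\mathcal D$ be an enlarged data set, with sample sizes $2n$ and $2m$. By (5.11) and Jensen's inequality,
$$I(\theta)\lesssim n\,E\int\{E(\dot p(y)\mid\mathcal D)\}^2(1+y^2)\,dy+m\,E\int\frac{\{E(\dot g(z)\mid\mathcal D)\}^2}{g_T(z+\theta)}\,dz.\tag{5.13}$$
Both densities are affine in the signs, so conditioning replaces $\varepsilon_k$ by $\eta_k=E(\varepsilon_k\mid\mathcal D)$. Put
$$a_k=nk^{-2\beta-2},\qquad b_k=mk^{-2\beta}.$$
We bound (5.13) using (5.8), (5.12) and the bounded overlap of the functions $\zeta(\cdot-k)$.

The transform of $\dot p$ contains the factor $t-\sigma(t)$, which vanishes on $[0,T_c]$. So the first term is at most of order $\sum k^2a_kE\eta_k^2$, summed over $k>T_c-1$. For these $k$ we have $k>T$ and $a_k\lesssim b_k$.

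By Lemma 5.4, the second term is at most of order $mT^{3-2\beta}/G(T)+\sum k^2b_kE\eta_k^2$, summed over $T<k<T_c+w+1$. If $T_c=T+1$, then $w=1$, and this sum is $O(mT^{2-2\beta})$. It is then absorbed by the preceding term, as $G(T)\le T$. Otherwise the sum involves only $k\le3(n/m)^{1/2}$, where $b_k\lesssim a_k$. In both cases,
$$I(\theta)\lesssim\frac{mT^{3-2\beta}}{G(T)}+\sum_{k>T}k^2\min(a_k,b_k)\,E\eta_k^2.\tag{5.14}$$

*Step 3: how much the data reveal about the signs.* We claim that, for $S\in\mathcal S$,
$$\sum_{S<k\le2S}E\eta_k^2\lesssim\min\{S,\ 1+S(a_S+b_S)\}.\tag{5.15}$$
The bound $S$ is trivial. For the other, let $\varepsilon'$ consist of the signs with $k\le S$, and $\varepsilon''$ of those with $S<k\le2S$. By Jensen's inequality, Pinsker's inequality and subadditivity of entropy, the left side is at most
$$2E\,{\rm KL}\big(\mathcal L(\varepsilon''\mid\mathcal D,\varepsilon')\,\|\,{\rm uniform}\big)=2\,\mathcal I(\varepsilon'';\mathcal D\mid\varepsilon')+2E\,{\rm KL}\big(\mathcal L(\varepsilon''\mid\varepsilon')\,\|\,{\rm uniform}\big),$$
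where $\mathcal L$ denotes a law and $\mathcal I$ conditional mutual information.

The law of $(\varepsilon',\varepsilon'')$ has density at most 2 with respect to the uniform law. By the chain rule, the last expectation is at most $\ln2$.

By data processing and convexity, the mutual information is at most the largest divergence between the laws of $\mathcal D$ under two sequences in $\mathcal E$ that agree for $k\le S$. By (5.8), (5.11) and (5.12), this divergence is at most of order $\sum_{k>S}(a_k+b_k)\lesssim S(a_S+b_S)$. This proves (5.15).

*Step 4: conclusion.* The first bound in (5.15) shows that the sum in (5.14) is at most of order
$$\sum_{S\in\mathcal S}S^3a_S\lesssim nT^{1-2\beta}.$$
Since $\min(a,b)(a+b)\le2ab$, the second bound shows that it is also at most of order
$$\sum_{S\in\mathcal S}(S^2a_S+S^3a_Sb_S)\lesssim nT^{-2\beta}+nmT^{1-4\beta}\lesssim nmT^{1-4\beta},$$
where we used $m\ge T^{2\beta-1}$. The first of these two bounds is of order $mT^{2-\gamma}/\ell$ if $T_*=T_1$, and the second is of that order if $T_*=T_2$.

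Also $T^{3-2\beta}/G(T)\lesssim T^{2-\gamma}/\ell$. For $\beta=1$ this uses $\ln m\lesssim\ln T$, which holds because $T_1\ge1$ gives $m\le n\ell$, and $T\gtrsim T_0$. Hence $I(\theta)\lesssim mT^{2-\gamma}/\ell=\kappa^2/\delta^2$, and
$$\|P_\delta^{1/2}-P_0^{1/2}\|_2\le\frac12\int_0^\delta I(\theta)^{1/2}d\theta\lesssim\kappa.$$
Taking $\kappa$ small proves the proposition. ∎

We can now prove the theorem. For $\beta>3/2$, use parts (i) and (ii) of Proposition 5.1.

Let $\beta<3/2$. If $T_1<T_0$, then $T_0\le\min(T_2,T_3)$, as in Section 5.2, so $T_*=T_1$. The square of the second term of (3.2) is then $T_1^{2\beta-1}/n\le T_0^{-2s-2}$, and part (i) suffices.

The remaining case, $T_1\ge T_0$, is equivalent to $m/\ell\le T_0^{2s+\gamma}$. The square of the second term is now at least $T_1^{2\beta-1}/n\ge T_0^{-2s-2}$, so this term dominates. Apply Proposition 5.1(iii) if $T_*=T_3$, and Proposition 5.2 otherwise. Both use only translates of $f_0$ and errors with $|\varphi_Z|=\omega$. ∎

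### 5.4. Proof of Corollary 3.1

By the two theorems, we must decide when $\rho_{n,m}\lesssim T_0^{-s-1}$. For $\beta>3/2$, condition (3.3) is read off from (3.2).

Let $\beta<3/2$. Then (3.3) is equivalent to $T_1\lesssim T_0$, which is necessary because $\rho_{n,m}^2\ge T_1^{2\beta-1}/n$. Conversely, (3.3) gives
$$\ell T_1^{\gamma-2}/m=T_1^{2\beta-1}/n\lesssim T_0^{-2s-2}.$$
It also gives $T_3\gtrsim T_0$, and $T_2\ge T_0$ always holds. Hence, for $j=2,3$,
$$\ell T_j^{\gamma-2}/m\lesssim\ell T_0^{\gamma-2}/m\lesssim T_0^{-2s-2}.$$

Finally, suppose that $\rho_{n,m}\asymp u_n+v_m$. Letting $m\to\infty$ gives $u_n\lesssim T_0^{-s-1}$, and letting $n\to\infty$ gives $v_m\lesssim1/T_3$. The rate (1.1) would then be attained with $m/\ell\asymp T_0^{\gamma(s+1)}$. This contradicts (3.3), because $\gamma<2$ implies $\gamma(s+1)<2s+\gamma$. ∎
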